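\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\PiHR}{\Pi_{\mathrm{HR}}}
\newcommand{\PiSD}{\Pi_{\mathrm{SD}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erm}{ERM}
\DeclareMathOperator{\evar}{EVaR}

\title{Risk-averse Total-reward MDPs:\\ A Short Proof of Stationary Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

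\begin{abstract}
In a transient Markov decision process with rewards of both signs, a stationary deterministic policy maximizes the Entropic Risk Measure (ERM) of the total reward. Su's dissertation proves this theorem using Perron--Frobenius theory and a squeeze between two auxiliary value iterations. We prove it in two paragraphs, from the fact that the tails of a convergent series tend to zero. The argument also handles infinite values and arbitrary initial distributions. We then give short proofs of the two results that the dissertation builds on the theorem: stationary optimality for Entropic Value at Risk (EVaR), and convergence of ERM Q-learning.
\end{abstract}

\section{Introduction}

The total reward criterion (TRC) adds the rewards of a Markov decision process (MDP), without discounting, until the process terminates. For the ERM objective, an exponential change of variables makes the Bellman operator of each policy affine, $w\mapsto Bw-b$. Two obstacles remain. First, the non-negative matrix $B$ need not be substochastic, and its powers may blow up for some policies. Second, when rewards have both signs, the finite-horizon values need not be monotone in the horizon.

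Su \cite[Theorem~3.3.9]{su-thesis}, in joint work with Petrik and Grand-Cl\'ement \cite{su-aaai}, shows that the optimal value, when finite, is nevertheless attained by a stationary deterministic policy and is the unique fixed point of that policy's operator. We take this as the main theorem of the dissertation, since its EVaR theorem (Theorem~3.4.6) and its Q-learning theorem (Theorem~4.4.2, see also \cite{su-neurips}) both rest on it.

Our main contribution is a short proof of this theorem, with one observation for each obstacle. For the second, the \emph{upper limit} of the finite-horizon values satisfies a Bellman inequality, so monotonicity is not needed. For the first, this inequality makes $u=\sum_k B^kb$ converge for a greedy policy. Transience gives $u>0$, and $B^tu$ is a tail of the same series, so $B^t\to0$. Table~\ref{tab:proofs} compares the argument with earlier ones.

\begin{table}[h]
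\centering\small
\begin{tabular}{lll}
\toprule
Proof & Auxiliary iterations & Why finite values give $B^t\to0$\\
\midrule
Su et al.\ \cite{su-thesis,su-aaai} & upper and lower value iterations & Perron--Frobenius, Gelfand's formula\\
Bertsekas \cite{bertsekas-affine} & value iteration from $0$, policy iteration & assumed\\
This paper & none & tail of a series\\
\bottomrule
\end{tabular}
\caption{Proofs of stationary optimality with rewards of both signs. Lemma~\ref{lem:tail} below takes the place of six lemmas of \cite{su-thesis} (3.3.10 and 3.3.13--3.3.17).}
\label{tab:proofs}
\end{table}

Terminating MDPs with exponential utility were studied by Denardo and Rothblum \cite{denardo} and Patek \cite{patek}. The closest work to ours is that of Bertsekas \cite{bertsekas-affine}, who allows both signs and compact action sets. He assumes that $B^t\to0$ for some policy, and that $\sum_kB^kb$ diverges for every policy without this property. In the present setting, establishing these two properties is the substance of the theorem. Our bound on the partial sums is the one in his Proposition~2(b), which follows \cite{bt-ssp}, and Corollary~\ref{cor:comparison} corresponds to his Proposition~3(e). Peng, Stachurski, and Yeh \cite{peng} also connect finite values with a spectral condition, but theirs constrains all policies at once.

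Both of our observations have classical relatives. Treating upper and lower limits as sub- and supersolutions is familiar from the analysis of monotone schemes \cite{barles}. Testing $B^t\to0$ on one positive vector is standard for non-negative matrices \cite{berman}. What we add is their combination into a direct proof. We use no result from any of the works above.

Section~\ref{sec:background} describes the model, and Section~\ref{sec:erm} proves the main theorem. Sections~\ref{sec:evar} and~\ref{sec:q} apply it to EVaR and to Q-learning.

\paragraph{Notation.} Inequalities and limits of vectors and matrices are componentwise, and $\one$ is the vector of ones. Random variables carry a tilde, except in Section~\ref{sec:q}.

\section{Background on Transient MDPs and Risk Measures}
\label{sec:background}

\paragraph{Markov decision processes.}
There is a set $\states$ of $S$ states, a further sink state $e$, and a finite action set $\actions$. Write $\bar\states=\states\cup\{e\}$. Action $a$ moves $s$ to $s'$ with probability $p(s,a,s')$ and earns $r(s,a,s')\in\Real$. The sink is absorbing and earns nothing. The initial distribution $\mu$ on $\states$ is arbitrary, and the $t$-step return is
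\[
\tilde R_t:=\sum_{k=0}^{t-1}r(\tilde s_k,\tilde a_k,\tilde s_{k+1}).
\]
A decision rule $d$ chooses $a$ in $s$ with probability $d_a(s)$. We identify it with the stationary policy that always uses it. The sets $\PiSD$ and $\PiHR$ contain the stationary deterministic and the history-dependent randomized policies. As in \cite{su-thesis}, the following holds throughout.

\begin{assumption}[Transience]\label{asm:transient}
For all $d\in\PiSD$ and $s,s'\in\states$, we have $\sum_t\P^{d,s}[\tilde s_t=s']<\infty$.
\end{assumption}

We use only its immediate consequence that \emph{under each decision rule, every state has a path of positive probability to $e$}. For a randomized rule, apply the assumption to a deterministic rule in its support.

\paragraph{Risk measures.}
For $\beta>0$ and $\alpha\in(0,1)$,
\[
\erm_\beta[\tilde x]:=-\beta^{-1}\log\E[\exp(-\beta\tilde x)],
\qquad
\evar_\alpha[\tilde x]:=\sup_{\beta>0}\bigl(\erm_\beta[\tilde x]+\beta^{-1}\log\alpha\bigr),
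\]
and $\erm_0:=\E$. By Jensen's inequality, $\erm_\beta$ is non-increasing in $\beta\ge0$. Put
\[
g_t(\pi,\beta):=\erm_\beta^{\pi,\mu}[\tilde R_t],
\qquad
g_t^\star(\beta):=\sup_{\pi\in\PiHR}g_t(\pi,\beta),
\]
and let $g_\infty(\pi,\beta)$ and $g^\star_\infty(\beta)$ be their lower limits as $t\to\infty$.

\section{Stationary Policies for the ERM Total Reward Criterion}
\label{sec:erm}

This section fixes $\beta>0$, recalls the finite-horizon recursion, and proves the main theorem.

\subsection{Finite Horizon}

The exponential value functions are
\[
w^t_s(\pi):=-\E^{\pi,s}[\exp(-\beta\tilde R_t)],
\qquad
w^{t,\star}_s:=\sup_{\pi\in\PiHR}w^t_s(\pi).
\]
For $w\in\Real^S$, extended by $w_e:=-1$, define
\begin{equation}\label{eq:operator}
(L^dw)_s:=\sum_{a\in\actions}d_a(s)\sum_{s'\in\bar\states}p(s,a,s')\exp(-\beta r(s,a,s'))\,w_{s'},
\qquad
L^\star w:=\max_dL^dw .
\end{equation}
Separating the terms with $s'=e$ gives $L^dw=B^dw-b^d$, where $B^d\ge0$ and $b^d\ge0$. In particular, the operators are monotone. Choosing a best action in each state gives a deterministic rule that attains the maximum, which we call \emph{greedy} for $w$.

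The usual backward induction \cite{howard} yields
\begin{equation}\label{eq:recursion}
w^t(d)=(L^d)^t(-\one)\le w^{t,\star},
\qquad
w^{t+1,\star}=L^\star w^{t,\star}.
\end{equation}
Indeed, conditioning on the first transition writes $w^{t+1}_s(\pi)$ as the sum in \eqref{eq:operator}, with $w_{s'}$ replaced by the $t$-step value of the continuation of $\pi$. Inductively, one Markov deterministic policy maximizes all these continuation values, and preceding it by a greedy rule is optimal for $t+1$ steps from every state.

\subsection{Infinite Horizon}

Let $w^\infty(\pi):=\liminf_tw^t(\pi)$ and $w^{\infty,\star}:=\liminf_tw^{t,\star}$. The first sentence of the next theorem is \cite[Theorem~3.3.9]{su-thesis}.

\begin{theorem}\label{thm:main}
If $w^{\infty,\star}>-\infty$, then some $d^\star\in\PiSD$ satisfies
\[
w^{\infty,\star}=w^\infty(d^\star)=L^{d^\star}w^{\infty,\star},
\]
and $L^{d^\star}$ has no other fixed point in $\Real^S$. Moreover, $w^{t,\star}\to w^{\infty,\star}$, and $(L^{d^\star})^tz\to w^{\infty,\star}$ for every $z\in\Real^S$.
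\end{theorem}

The proof applies the following lemma to the upper limit of $w^{t,\star}$.

\begin{lemma}\label{lem:tail}
Let $d$ be a decision rule, and let $y\in\Real^S$ satisfy $y\le0$ and $y\le L^dy$. Then $y\le w^\infty(d)<0$, and $(L^d)^tz\to w^\infty(d)$ for every $z\in\Real^S$.
\end{lemma}

\begin{proof}
Write $B=B^d$ and $b=b^d$, so that $(L^d)^tz=B^tz-\sum_{k<t}B^kb$. Iterating the hypothesis gives $y\le(L^d)^ty\le-\sum_{k<t}B^kb$. Hence the non-negative series $u:=\sum_{k\ge0}B^kb$ converges, and $y\le-u$. A path of positive probability from $s$ that first reaches $e$ at step $k+1$ contributes a positive term to $(B^kb)_s$, so $u>0$. Now
\[
B^tu=\sum_{k\ge t}B^kb\longrightarrow0 .
\]
Since $B^t\ge0$ and $u>0$, this forces $B^t\to0$. Thus $(L^d)^tz\to-u$ for every $z$, and $z=-\one$ shows that $-u=w^\infty(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y:=\limsup_tw^{t,\star}$, so that $-\infty<y\le0$, and let $d^\star$ be greedy for $y$. Upper limits are subadditive and commute with finite maxima, so \eqref{eq:recursion} gives $y\le L^\star y=L^{d^\star}y$. By Lemma~\ref{lem:tail} and \eqref{eq:recursion},
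\begin{equation}\label{eq:chain}
\limsup_tw^{t,\star}=y\le w^\infty(d^\star)\le\liminf_tw^{t,\star}=w^{\infty,\star},
\end{equation}
so equality holds throughout. By the lemma, every orbit of the continuous map $L^{d^\star}$ converges to this vector, which is therefore its unique fixed point.
\end{proof}

\subsection{Consequences}

Uniqueness also holds for the optimal operator $L^\star$, by the following comparison.

\begin{corollary}\label{cor:comparison}
If $x,y\in\Real^S$ satisfy $y\le0$, $y\le L^\star y$, and $x\ge L^\star x$, then $y\le w^{\infty,\star}\le x$. When $w^{\infty,\star}$ is finite, it is the unique non-positive fixed point of $L^\star$.
\end{corollary}

\begin{proof}
With $d$ greedy for $y$, Lemma~\ref{lem:tail} gives $y\le w^\infty(d)\le w^{\infty,\star}$. So Theorem~\ref{thm:main} applies, and iterating $x\ge L^{d^\star}x$ gives $x\ge w^{\infty,\star}$. A finite $w^{\infty,\star}$ is a fixed point by passing to the limit in \eqref{eq:recursion}, and taking $x=y$ gives uniqueness.
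\end{proof}

The sign restriction is necessary: one state with two actions can give $L^\star w=\max\{-1,2w-1\}$, which fixes both $-1$ and $1$.

The dissertation assumes finite values and $\mu>0$ in its Corollary~3.3.12. Neither is needed.

\begin{corollary}\label{cor:all}
For every $\beta>0$, there is a $d^\star\in\PiSD$ such that $w^t(d^\star)$ and $w^{t,\star}$ have a common limit in $[-\infty,0)^S$. Hence, for every $\mu$, the sequences $g_t(d^\star,\beta)$ and $g_t^\star(\beta)$ have a common limit, and $d^\star$ maximizes $g_\infty(\cdot,\beta)$ over $\PiHR$.
\end{corollary}

\begin{proof}
Define $y$ and $d^\star$ as in the proof of Theorem~\ref{thm:main}, with $0\cdot(-\infty)=0$. Again $y\le L^{d^\star}y$. Therefore $d^\star$ leads from $F:=\{s\in\states:y_s>-\infty\}$ only to $F\cup\{e\}$. Lemma~\ref{lem:tail}, applied to the chain on $F\cup\{e\}$, gives \eqref{eq:chain} and convergence on $F$. Outside $F$, we have $w^t_s(d^\star)\le w^{t,\star}_s\to-\infty$. Finally, the map $w\mapsto-\beta^{-1}\log(-\mu^\top w)$ sends $w^t(\pi)$ to $g_t(\pi,\beta)$ and $w^{t,\star}$ to $g_t^\star(\beta)$.
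\end{proof}

\begin{remark}
The spectral criterion of \cite[Lemma~3.3.13]{su-thesis} is a by-product. If $(L^d)^t(-z)$ is bounded below for some $z\ge0$, then the series $u$ converges, and the proof of Lemma~\ref{lem:tail} gives $(B^d)^t\to0$. That is, $B^d$ has spectral radius below $1$. The converse is the convergence of the Neumann series.
\end{remark}

\section{Stationary Policies for the EVaR Total Reward Criterion}
\label{sec:evar}

This section passes from ERM to EVaR by the discretization of $\beta$ used in \cite{hau,su-thesis}. Call $s'$ a \emph{successor} of $(s,a)$ if $p(s,a,s')>0$, and let $p_{\min}$ be the least positive transition probability. We need a standard ordering of the states (compare \cite{tseng}).

\begin{lemma}\label{lem:order}
The states can be listed, starting with $e$, so that every $(s,a)\in\states\times\actions$ has a successor listed before $s$.
\end{lemma}

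\begin{proof}
Repeatedly append a state all of whose actions have a listed successor. If this stopped early, each unlisted state would have an action with only unlisted successors. A rule using these actions would never reach $e$ from those states.
\end{proof}

\begin{lemma}\label{lem:limits}
There is an $M<\infty$ with $g_t(\pi,\beta)\le M$ for all $t$, $\pi\in\PiHR$, and $\beta>0$. Also, $g_t(\pi,\beta)$ converges in $[-\infty,M]$.
\end{lemma}

\begin{proof}
Let $\tilde\tau$ be the hitting time of $e$. By Lemma~\ref{lem:order}, after any history the process terminates within $S$ more steps with probability at least $\kappa:=p_{\min}^S$. So $\E[\tilde\tau]\le S/\kappa$, and $g_t(\pi,\beta)\le\E[\tilde R_t]\le M:=\|r\|_\infty S/\kappa$. The sequence $m_t:=\E[\exp(-\beta\tilde R_{\tilde\tau});\,\tilde\tau\le t]$ is non-decreasing, and the same termination bound gives
\[
0\le\E[\exp(-\beta\tilde R_t)]-m_t
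=\E[\exp(-\beta\tilde R_t);\,\tilde\tau>t]
\le\kappa^{-1}\exp(\beta S\|r\|_\infty)\,(m_{t+S}-m_t).
\]
Thus $\E[\exp(-\beta\tilde R_t)]\to\lim_tm_t$, whether this limit is finite or not.
\end{proof}

Put $c:=\log(1/\alpha)$, $h(\pi,\beta):=g_\infty(\pi,\beta)-c/\beta$, and $V:=\max_{d\in\PiSD}\sup_{\beta>0}h(d,\beta)$. The grid $\mathcal B(\beta_0,\delta)$ of \cite{su-thesis} consists of the $\beta>0$ with $c/\beta=c/\beta_0-k\delta$ for an integer $k\ge0$. The next theorem contains \cite[Theorem~3.4.6 and Corollary~3.4.7]{su-thesis}.

\begin{theorem}\label{thm:evar}
\textup{(a)} For every $\pi\in\PiHR$,
\[
\lim_t\evar_\alpha^{\pi,\mu}[\tilde R_t]=\sup_{\beta>0}h(\pi,\beta)\le V,
\]
and some policy in $\PiSD$ attains $V$.

\textup{(b)} Let $\delta,\beta_0>0$ satisfy $g^\star_\infty(0)\le g^\star_\infty(\beta_0)+\delta$, and let $(d^\star,\beta^\star)$ maximize $h$ over $\PiSD\times\mathcal B(\beta_0,\delta)$. Then $\lim_t\evar_\alpha^{d^\star,\mu}[\tilde R_t]\ge V-\delta$.
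\end{theorem}

The condition on $\beta_0$ is printed with $-\delta$ in \cite{su-thesis}. We state the weaker condition that is used in the proof there.

\begin{proof}
If $f$ is non-increasing, then rounding $c/\beta$ up by at most $\delta$ lowers $f(\beta)-c/\beta$ by at most $\delta$.

(a) Let $H:=\sup_\beta h(\pi,\beta)$. Round $c/\beta$ up to one of $\delta,2\delta,\dots,K\delta$ when $c/\beta\le K\delta$, and use $g_t\le M$ otherwise. By Lemma~\ref{lem:limits},
\[
H\le\liminf_t\evar_\alpha^{\pi,\mu}[\tilde R_t]
\le\limsup_t\evar_\alpha^{\pi,\mu}[\tilde R_t]
\le\max\{H+\delta,\;M-K\delta\}.
\]
Let $K\to\infty$ and then $\delta\to0$. Corollary~\ref{cor:all} gives $H\le V$, and $V$ is attained by its definition.

(b) By Corollary~\ref{cor:all}, $\max_{d\in\PiSD}h(d,\beta)=g^\star_\infty(\beta)-c/\beta$. For $\beta\ge\beta_0$, rounding to the grid bounds this by $h(d^\star,\beta^\star)+\delta$. For $\beta<\beta_0$, it is at most $g^\star_\infty(0)-c/\beta_0$, which obeys the same bound by the choice of $\beta_0$. So $V\le h(d^\star,\beta^\star)+\delta$, and (a) finishes the proof.
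\end{proof}

\section{Convergence Analysis of ERM Q-learning}
\label{sec:q}

The proof of \cite[Theorem~4.4.2]{su-thesis} goes through the convergence theorem for monotone asynchronous stochastic approximation \cite{tsitsiklis}, \cite[Proposition~4.6]{bt-ndp}, which takes a fixed point and bounded iterates as hypotheses. We instead apply Corollary~\ref{cor:comparison} to the upper and lower limits of the iterates.

Fix $\beta>0$. Given samples $(s_i,a_i,s_i')$ and step sizes $\eta_i\ge0$, the algorithm starts at $q_0=0$ and changes one entry per step. With $v_i(s):=\max_aq_i(s,a)$,
\[
z_i:=r(s_i,a_i,s_i')+v_i(s_i')-q_i(s_i,a_i),
\qquad
q_{i+1}(s_i,a_i):=q_i(s_i,a_i)+\eta_i\bigl(1-\exp(-\beta z_i)\bigr).
\]
The entries at $e$ remain $0$. The associated Bellman operator is
\[
(Tq)(s,a):=-\beta^{-1}\log\sum_{s'\in\bar\states}p(s,a,s')\exp\Bigl(-\beta\bigl(r(s,a,s')+\max_{a'}q(s',a')\bigr)\Bigr).
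\]
This is the operator $\hat B_\beta$ of \cite{su-thesis}. There, $\erm_\beta[X]$ is written as the minimizer in $y$ of the strictly convex function $\E[\beta^{-1}(\exp(-\beta(X-y))-1)+X-y]$, and differentiation shows that the two forms agree. Let $q^\star(s,a)$ be the maximum over $d\in\PiSD$ of the limiting ERM of taking $a$ in $s$ and then following $d$.

Let $\mathcal F_i$ be generated by the samples and step sizes before step $i$, together with $s_i,a_i,\eta_i$. Let $\theta_i(s,a)$ equal $\eta_i$ if $(s_i,a_i)=(s,a)$, and $0$ otherwise.

\begin{theorem}\label{thm:q}
Suppose that, almost surely, $\P[s_i'=s'\mid\mathcal F_i]=p(s_i,a_i,s')$ for all $i$ and $s'$, and
\[
\sum_i\theta_i(s,a)=\infty,\qquad\sum_i\theta_i(s,a)^2<\infty
\qquad\text{for all }(s,a)\in\states\times\actions .
\]
Then, almost surely on the event $\{\sup_i|z_i|<\infty\}$, the iterates converge to a finite $q_\infty$ with $q_\infty=Tq_\infty=q^\star$.
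\end{theorem}

The dissertation's theorem is the case in which all $z_i$ lie in a fixed interval almost surely. We first isolate a deterministic fact about one coordinate. It uses the standard device of absorbing the tail of the noise series (see, e.g., \cite{kushner}).

\begin{lemma}\label{lem:scalar}
Let $x_i,y_i$ be bounded real sequences with
\begin{equation}\label{eq:scalar}
x_{i+1}=x_i+\theta_i\bigl(1-\exp(\beta(x_i-y_i))\bigr)+\Delta_i,
\end{equation}
where $0\le\theta_i\to0$, $\sum_i\theta_i=\infty$, and $\sum_i\Delta_i$ converges. Then $\limsup_ix_i\le\limsup_iy_i$ and $\liminf_ix_i\ge\liminf_iy_i$.
\end{lemma}

\begin{proof}
Put $\hat x_i:=x_i+\sum_{j\ge i}\Delta_j$. Then $\hat x_i-x_i\to0$ and $\hat x_{i+1}-\hat x_i=\theta_i(1-\exp(\beta(x_i-y_i)))\to0$. Let $m:=\limsup_iy_i$ and $\epsilon>0$. From some index on, the increments of $\hat x_i$ are at most $\epsilon$, and $\hat x_i\ge m+2\epsilon$ implies $\hat x_{i+1}\le\hat x_i-\theta_i(\exp(\beta\epsilon)-1)$. Since $\sum_i\theta_i=\infty$, we have $\hat x_i<m+2\epsilon$ at some later index, and after that $\hat x_i$ never exceeds $m+3\epsilon$. The lower limit is treated in the same way, with upward drift at least $\theta_i(1-\exp(-\beta\epsilon))$.
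\end{proof}

We also use two textbook facts \cite[Chapter~12]{williams}. A martingale bounded in $L^2$ converges almost surely. If $A_i\in\mathcal F_{i+1}$, then almost surely $\sum_i\P[A_i\mid\mathcal F_i]=\infty$ implies that infinitely many $A_i$ occur (the conditional Borel--Cantelli lemma).

\begin{proof}[Proof of Theorem~\ref{thm:q}]
It suffices to work, up to null sets, on $\{\sup_i|z_i|\le C\}$ for an integer $C$.

\emph{Boundedness.} If some successor of $(s_i,a_i)$ would give $|z_i|>C$, then $\P[|z_i|>C\mid\mathcal F_i]\ge p_{\min}$. By the conditional Borel--Cantelli lemma, this happens for only finitely many $i$. So for all large $i$ and every successor $s'$ of $(s_i,a_i)$,
\[
|q_i(s_i,a_i)|\le|v_i(s')|+C+\|r\|_\infty .
\]
Each pair in $\states\times\actions$ is visited infinitely often, and its entry keeps its value until the next visit. Hence $q_i(s,a)$ is bounded in $i$ whenever $v_i(s')$ is bounded for one successor $s'$. Induction along the list of Lemma~\ref{lem:order}, starting from $v_i(e)=0$, shows that $q_i$ is bounded.

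\emph{Noise.} Fix $(s,a)\in\states\times\actions$. Equation \eqref{eq:scalar} holds with $x_i=q_i(s,a)$, $y_i=(Tq_i)(s,a)$, $\theta_i=\theta_i(s,a)$, and
\[
\Delta_i=\theta_i\bigl(\exp(\beta(x_i-y_i))-\exp(-\beta z_i)\bigr).
\]
Given $\mathcal F_i$, the term $\Delta_i$ has mean zero by the definition of $T$, and $|\Delta_i|$ is at most the $\mathcal F_i$-measurable number $\sigma_i:=\theta_i\exp(\beta(\|r\|_\infty+2\|q_i\|_\infty))$. For each integer $n$, keeping only the $\Delta_i$ with $\sum_{j\le i}\sigma_j^2\le n$ gives a martingale bounded in $L^2$. On our event $\sum_j\sigma_j^2<\infty$, so $\sum_i\Delta_i$ converges.

\emph{Comparison.} Let $\overline q:=\limsup_iq_i$ and $\underline q:=\liminf_iq_i$. As $T$ is monotone and continuous, Lemma~\ref{lem:scalar} gives $\overline q\le T\overline q$ and $\underline q\ge T\underline q$. The monotone map $(Wq)_s:=-\exp(-\beta\max_aq(s,a))$ satisfies $WTq=L^\star Wq$ when $q(e,\cdot)=0$. Corollary~\ref{cor:comparison} therefore yields
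\[
W\overline q\le w^{\infty,\star}\le W\underline q\le W\overline q .
\]
Since $Tq$ depends only on $Wq$, we get $\overline q\le T\overline q=T\underline q\le\underline q$. Thus $q_i$ converges to the fixed point
\[
q_\infty(s,a)=-\beta^{-1}\log\Bigl(-\sum_{s'\in\bar\states}p(s,a,s')\exp(-\beta r(s,a,s'))\,w^{\infty,\star}_{s'}\Bigr).
\]
With $w^\infty(d)$ in place of $w^{\infty,\star}$, this monotone expression is the limiting ERM of taking $a$ and then following $d$. Hence $q_\infty=q^\star$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Limitations}

A policy that is greedy for the upper limit of the finite-horizon values is optimal for ERM-TRC, and the tail of one series shows why. The same lemma gives uniqueness for the Bellman equation, covers infinite values, and leads to the EVaR and Q-learning theorems.

Our arguments rely on finite state and action sets and give no convergence rates. Like the result it reproves, Theorem~\ref{thm:q} does not say when the residuals $z_i$ stay bounded. We have not addressed Chapter~2 of the dissertation, on multi-model MDPs, which is independent of these results.

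\begin{thebibliography}{99}\small

\bibitem{su-thesis}
X.~Su. \emph{Efficient Algorithms for Mitigating Uncertainty and Risk in Reinforcement Learning}. PhD dissertation, University of New Hampshire, 2025. arXiv:2510.17690.

\bibitem{su-aaai}
X.~Su, M.~Petrik, and J.~Grand-Cl\'ement. Risk-averse total-reward MDPs with ERM and EVaR. In \emph{AAAI}, 2025. arXiv:2408.17286.

\bibitem{su-neurips}
X.~Su, J.~L. Hau, G.~Doko, K.~Panaganti, and M.~Petrik. Risk-averse total-reward reinforcement learning. In \emph{NeurIPS}, 2025. arXiv:2506.21683.

\bibitem{bertsekas-affine}
D.~P. Bertsekas. Affine monotonic and risk-sensitive models in dynamic programming. \emph{IEEE Transactions on Automatic Control}, 64, 2019. arXiv:1608.01393.

\bibitem{denardo}
E.~V. Denardo and U.~G. Rothblum. Optimal stopping, exponential utility, and linear programming. \emph{Mathematical Programming}, 16, 1979.

\bibitem{patek}
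S.~D. Patek. On terminating Markov decision processes with a risk-averse objective function. \emph{Automatica}, 37, 2001.

\bibitem{bt-ssp}
D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16, 1991.

\bibitem{peng}
C.~Peng, J.~Stachurski, and C.-H. Yeh. A general theory of dynamic programming under long run discount conditions. arXiv:2612.38181, 2026.

\bibitem{barles}
G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4, 1991.

\bibitem{berman}
A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{howard}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18, 1972.

\bibitem{hau}
J.~L. Hau, M.~Petrik, and M.~Ghavamzadeh. Entropic risk optimization in discounted MDPs. In \emph{AISTATS}, 2023.

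\bibitem{tseng}
P.~Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Operations Research Letters}, 9, 1990.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16, 1994.

\bibitem{bt-ndp}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{kushner}
H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{williams}
D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
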